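# Modular Abduction with Penalization: Classification, Complexity and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning about the cheapest explanations of a logic program is $\Delta_2^P$-complete in general. We determine where this complexity arises among programs assembled from a fixed finite library of modules. The modules communicate through variables over a finite domain, and penalties are rational numbers written in binary. These families of programs correspond exactly to the valued constraint satisfaction problems of finite languages.

We prove that every library behaves in one of two ways. In the first case, the optimal cost is always obtained by finding the values that occur in some admissible solution, without looking at the penalties, and then solving one linear program. In the second, this method fails on some instance. Then computing the optimal cost is $\mathrm{FP}^{\mathrm{NP}}$-complete, and deciding whether a query holds in some, or in all, optimal solutions is $\Delta_2^P$-complete. It is decidable which case applies.

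The same boundary separates, unconditionally, the libraries with linear programming formulations of linear size from those that need size $2^{\Omega(\sqrt T)}$ for $T$ module copies. We also refine the first case. For every library, comparing two optimal costs is in P, or is complete for one of NP, $\Theta_2^P$ and $\Delta_2^P$.

## 1 Introduction

Abduction looks for hypotheses that, together with a theory, account for a set of observations. There are usually many such explanations. A common way to choose among them is to charge a penalty for each hypothesis and to keep the explanations of least total cost.

Perri, Scarcello and Leone (2005) studied this form of reasoning over logic programs. They showed that finding an explanation is an NP problem, while reasoning about optimal explanations is $\Delta_2^P$-complete. They also showed that negation is not the cause of this jump. Their results leave open what the cause is, and which programs escape it.

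Consider the following scenario. A plant has switches, each set to $0$, to $1$, or to *off*. Turning a switch off has a cost. Each controller watches three switches, and it works if one is set to $1$ and the other two to $0$.

- In the first design, a controller may also be idle, provided that all three of its switches are off.
- In the second design, it is idle as soon as one of them is off.

In both designs a solution always exists, and finding a cheapest one is NP-hard. Yet they behave very differently. In the first, we can ask a solver, independently for each connected part of the plant, whether that part can work. The penalties play no role in these questions. We shall see that the second design has the full complexity of the general framework, as the Travelling Salesman Problem does.

In this paper we locate this boundary for all programs assembled from a fixed finite library of modules. A module is an arbitrary ground abduction problem. Copies of modules share variables over a finite domain. Such libraries correspond to *valued constraint languages*, for which the boundary between polynomial and NP-hard cases is known (Kozik and Ochremiak 2015; Kolmogorov, Krokhin and Rolínek 2017; Bulatov 2017; Zhuk 2020). That boundary does not distinguish our two designs.

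Our classification rests on a simple procedure. First compute, by brave reasoning, the values that each variable takes in some admissible solution. Then solve the basic linear programming relaxation over these values. We call a library *decoupled* if this always gives the optimal cost, and *coupled* otherwise. The main result is that **a single instance on which the procedure fails makes the library $\mathrm{FP}^{\mathrm{NP}}$-complete**.

Figure 1 gives the complete picture. A class name other than P means completeness for that class. The last column is the worst-case number of inequalities needed by a linear program that is valid for all penalties.

| Library | Cost comparison | Query relevance | Query necessity | Linear program |
|---|---|---|---|---|
| Class I (decoupled) | P | NP | co-NP | $O(T)$ |
| Class II (decoupled) | NP | NP | co-NP | $O(T)$ |
| Class III (decoupled) | $\Theta_2^P$ | $\Theta_2^P$ | $\Theta_2^P$ | $O(T)$ |
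| Class IV (coupled) | $\Delta_2^P$ | $\Delta_2^P$ | $\Delta_2^P$ | $2^{\Omega(\sqrt T)}$ |

*Figure 1: The classification, for domains with at least two values. Queries are propositional formulas, and $T$ is the number of module copies.*

The difficulty is to show that nothing lies between Classes III and IV. An NP-hard library can encode truth values, but it may be unable to charge different penalties for them. We show that this inability yields a random operation that moves a solution towards any other admissible solution, without raising its expected cost. Such an operation collapses the two truth values. Once all possible collapses have been made, what remains is solved by linear programming.

The contributions are the following.

- We prove the dichotomy between decoupled and coupled libraries over every finite domain.
- We refine it into the four classes of Figure 1.
- We show that the dichotomy also governs the size of linear programs and, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the usefulness of preprocessing.
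- We give a decidable algebraic criterion for it.

Section 2 recalls the background, Section 3 defines the model, and Section 4 gives examples. Section 5 proves the classification. Section 6 treats linear programs, preprocessing and the criterion. Section 7 discusses related work, and Section 8 concludes. Two standard lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Abduction with penalization

A *problem of abduction with penalization* (PAP) is a tuple $\langle H,P,O,\gamma\rangle$. Here $P$ is a ground normal program, possibly with constraints. The *hypotheses* $H$ are atoms that occur in no rule head. The *observations* $O$ are ground literals, and $\gamma:H\to\mathbb Q_{\ge0}$ gives the penalties.

A set $S\subseteq H$ is *admissible* if $P$, with the atoms of $S$ added as facts, has a stable model satisfying $O$. Its cost is $\sum_{h\in S}\gamma(h)$. It is *optimal* if it is admissible and has least cost.

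### 2.2 Valued constraints

A *cost function* over a finite set $D$ is a map $\varphi:D^r\to\mathbb Q\cup\{\infty\}$ with $r\ge1$. We write $\mathrm{Feas}(\varphi)$ for the set of tuples on which it is finite, and assume that this set is nonempty. A *language* $\Gamma$ is a nonempty finite set of cost functions.

An *instance* $I$ has a set $V$ of variables and a list of *terms*. Term $t$ consists of a function $\varphi_t\in\Gamma$, a tuple $\bar v_t$ of variables, and a rational weight $w_t\ge0$ written in binary. The cost of $s:V\to D$ is
$$\mathrm{cost}_w(s)=\sum_t w_t\,\varphi_t(s(\bar v_t)),\qquad\text{where }0\cdot\infty=\infty .$$
An assignment of finite cost is *feasible*, and $I$ is *consistent* if it has one. The least cost is $\mathrm{opt}(I)$. The instance without its weights is its *skeleton*.

The *brave values* of a variable $v$ form the set $D_v=\{s(v)\mid s\text{ is feasible}\}$. They depend only on the skeleton. Let $\mathrm{lp}(I)$ be the minimum of
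$$\sum_t w_t\sum_{a\in \mathrm{Feas}(\varphi_t)}\mu_t(a)\,\varphi_t(a)$$
over probability distributions $\mu_t$ on $\mathrm{Feas}(\varphi_t)$ and $\sigma_v$ on $D_v$. These must satisfy one condition: the $j$-th marginal of $\mu_t$ is $\sigma_v$ whenever $v$ is the $j$-th entry of $\bar v_t$. Clearly $\mathrm{lp}(I)\le\mathrm{opt}(I)$, and both are infinite if $I$ is inconsistent.

### 2.3 Polymorphisms and cores

Operations are applied to tuples coordinatewise, and $\pi_i$ is the $i$-th projection. Let $p$ be a rational probability vector of length $m$. A *$p$-polymorphism* of $\Gamma$ is a probability distribution $\omega$ on operations $D^m\to D$ such that
$$\mathbb E_{f\sim\omega}\,\varphi(f(a^1,\dots,a^m))\le\sum_i p_i\,\varphi(a^i)$$
for all $\varphi\in\Gamma$ and $a^1,\dots,a^m\in\mathrm{Feas}(\varphi)$.

For uniform $p$ this is a *fractional polymorphism*. We write $\mathrm{Supp}(\Gamma)$ for the set of operations in the support of some fractional polymorphism.

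We call a binary operation *neutral* if it is in the support of some $(0,1)$-polymorphism. Such a distribution may use its first argument freely, as long as it is feasible, but is charged only for the second.

**Lemma 2.1.**

(a) For every $p$ there is an instance $J_p$ with variable set $D^m$ whose optimal solutions are exactly the operations in the supports of $p$-polymorphisms. It has one term for each choice of $\varphi\in\Gamma$ and $a^1,\dots,a^m\in\mathrm{Feas}(\varphi)$. The value of this term on an operation $f$ is $\varphi(f(a^1,\dots,a^m))$.

(b) $\mathrm{Supp}(\Gamma)$ contains the projections and the neutral operations, and is closed under composition.

For uniform $p$ we write $J_m$ in place of $J_p$.

**Lemma 2.2.** Let $\Delta$ be a language over $E$. There are a set $E'\subseteq E$ and a unary fractional polymorphism $\rho$ of $\Delta$ with the following properties, where $\Delta'$ is the restriction of $\Delta$ to $E'$.

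(a) Every map in the support of $\rho$ sends $E$ into $E'$ and fixes $E'$ pointwise.

(b) Every unary operation in $\mathrm{Supp}(\Delta')$ is an *automorphism*, that is, a bijection preserving the values of all cost functions of $\Delta'$.

We call $\Delta'$ the *core* of $\Delta$. By (a), restricting an instance to the core does not change its optimal cost.

For $f\in\mathrm{Supp}(\Delta')$, the map $\alpha_f(d)=f(d,\dots,d)$ is an automorphism. Its inverse is one of its powers, so $f^\circ=\alpha_f^{-1}\circ f$ belongs to $\mathrm{Supp}(\Delta')$. The operation $f^\circ$ is *idempotent*: $f^\circ(d,\dots,d)=d$.

A *hard pair* of $\Delta'$ consists of disjoint nonempty sets $B_0,B_1\subseteq E'$, with union $B$, on which every $f^\circ$ acts as a projection. Precisely, each $f\in\mathrm{Supp}(\Delta')$ has an index $i$ such that
$$d_1,\dots,d_m\in B\ \text{ and }\ d_i\in B_j\quad\Longrightarrow\quad f^\circ(d_1,\dots,d_m)\in B_j .$$
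This index is unique, and we call it the *direction* of $f$.

An operation of arity at least two is *cyclic* if it is invariant under cyclic shifts of its arguments. A fractional polymorphism is cyclic if all operations in its support are. We use three published results.

**Theorem 2.3.**

(a) (Taylor 1977; Bulatov and Jeavons 2001; Barto and Kozik 2012; Kozik and Ochremiak 2015.) A core without a hard pair has a cyclic fractional polymorphism supported on idempotent operations.

(b) (Kolmogorov, Krokhin and Rolínek 2017.) If a language has a cyclic fractional polymorphism, then $\mathrm{lp}(I)=\mathrm{opt}(I)$ for all its instances.

(c) (Bulatov 2017; Zhuk 2020; with Barto and Kozik 2012.) If some cyclic operation preserves all relations $\mathrm{Feas}(\varphi)$ of a language, then consistency can be decided, and a feasible assignment found, in polynomial time. Otherwise consistency is NP-complete.

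Part (a) is usually stated for cores to which all constants have been added. Replacing each $f$ by $f^\circ$ shows that the support of that language is the idempotent part of $\mathrm{Supp}(\Delta')$, which gives our form. Part (b) covers weights, since scaling cost functions preserves fractional polymorphisms.

Consequently, if the core of a language has no hard pair, then $\mathrm{opt}$ is computable in polynomial time. One restricts to the core, finds the brave values by (c) with constants added, and applies (b).

## 3 A Model of Modular Abduction

Fix a finite set $D$ with at least two values.

**Definition 3.1.** A *module* of arity $r\ge1$ is a PAP whose hypotheses include the *interface hypotheses* $\mathtt{val}(i,a)$, for $1\le i\le r$ and $a\in D$, all with penalty $0$. Its other atoms are *private*. A *library* is a nonempty finite set of modules.

A *problem over the library* is given by a set $V$ of variables and a list of module copies. Each copy has a tuple $(v_1,\dots,v_r)$ of variables and a rational factor $w\ge0$. In the copy, $\mathtt{val}(i,a)$ is renamed $\mathtt{val}(v_i,a)$, private atoms are renamed apart, and penalties are multiplied by $w$.

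The problem is the union of these copies, together with the following items for every $v\in V$:

- the hypotheses $\mathtt{val}(v,a)$, with penalty $0$, and the rules $\mathtt{has}(v)\leftarrow\mathtt{val}(v,a)$, for $a\in D$;
- the constraints $\leftarrow\mathtt{val}(v,a),\mathtt{val}(v,b)$, for $a\ne b$;
- the observation $\mathtt{has}(v)$.

Recursion and unstratified negation may be used freely inside a module.

The *cost function* of a module maps $(a_1,\dots,a_r)$ to the least cost of an admissible solution whose interface hypotheses are exactly $\mathtt{val}(1,a_1),\dots,\mathtt{val}(r,a_r)$. The value is $\infty$ if there is no such solution. We exclude modules for which it is always $\infty$.

**Proposition 3.2.** Replace each module copy in a problem by a term with the corresponding cost function, variables and weight. The resulting instance has the same optimal cost. Its feasible and optimal assignments are the interface parts of the admissible and optimal solutions, respectively. Conversely, every nonnegative cost function is the cost function of a module with a definite program.

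*Proof.* An admissible solution chooses exactly one value for each variable. Once this choice is fixed, the copies share no other atom. By the splitting theorem (Lifschitz and Turner 1994), they can then be solved independently.

For the converse, take a private hypothesis $\mathtt{pay}(a)$ with penalty $\varphi(a)$ for each $a\in\mathrm{Feas}(\varphi)$. Add the rules $\mathtt{ok}\leftarrow\mathtt{pay}(a),\mathtt{val}(1,a_1),\dots,\mathtt{val}(r,a_r)$ and the observation $\mathtt{ok}$. ∎

Adding a constant to a cost function only shifts costs by a known amount. We may therefore work with arbitrary languages in place of libraries.

**Definition 3.3.** A language $\Gamma$ is *decoupled* if $\mathrm{lp}(I)=\mathrm{opt}(I)$ for all its instances. Otherwise it is *coupled*.

**Definition 3.4.** A *query* is a propositional formula over the atoms $\mathtt{val}(v,a)$. It is *relevant* for an instance if some optimal solution satisfies it, and *necessary* if all do.

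*Cost comparison* is the following problem. Given instances $I,J$ and a rational $c$, decide whether both are consistent and $\mathrm{opt}(I)\le\mathrm{opt}(J)+c$.

## 4 Knowledge Representation

**Example 4.1 (Network diagnosis).** Each machine is *unreached*, *offline* or *reached*, and being offline has a penalty. A link from $u$ to $v$ forbids that $u$ is reached while $v$ is unreached. Unary modules record the observations.

With the values ordered as listed, the uniform distribution on $\min$ and $\max$ is a cyclic fractional polymorphism. The library is decoupled, and its optimal costs are minimum cuts.

**Example 4.2 (Colouring).** Take three values and one module, without penalties, that requires two variables to differ. Consistency is NP-complete. The library is nevertheless decoupled, since $\mathrm{lp}$ and $\mathrm{opt}$ are both $0$ on consistent instances.

**Example 4.3 (The first plant).** In a connected part of the plant, either all switches are off or all controllers work. If the part cannot work, the only brave value in it is *off*, and the linear program pays the full penalty. Otherwise both $\mathrm{lp}$ and $\mathrm{opt}$ pay nothing for it.

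So the library is decoupled. Unlike in Example 4.2, the optimal cost remains hard to compute when an admissible solution is given.

**Example 4.4 (The second plant).** Take four switches, unit penalties, and one controller for each triple. The controllers cannot all work, since each switch is in three of the four triples. Turning one switch off suffices, so $\mathrm{opt}=1$ and all values are brave.

Now give each controller the uniform distribution on its three working states. This shows that $\mathrm{lp}=0$. The library is coupled, and by Theorem 5.4 this small instance proves it $\mathrm{FP}^{\mathrm{NP}}$-complete.

## 5 Computational Complexity

### 5.1 Preliminaries on complexity theory

The class $\Delta_2^P$ is polynomial time with an NP oracle, and $\mathrm{FP}^{\mathrm{NP}}$ is the corresponding class of functions. The class $\Theta_2^P$ allows only logarithmically many oracle calls or, equivalently, one batch of parallel calls. Hardness for functions refers to polynomial-time reductions that make one call.

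All 3-CNF formulas below have three distinct variables in each clause. We use two standard complete problems.

1. Given a satisfiable 3-CNF formula and designated variables $x_1,\dots,x_k$, find the lexicographically least value $x^*$ of $(x_1,\dots,x_k)$ in a model. This is $\mathrm{FP}^{\mathrm{NP}}$-complete, and deciding whether $x^*_k=1$ is $\Delta_2^P$-complete (Krentel 1988). Satisfiability can be ensured by adding a leading variable that satisfies the formula when true.

2. Given 3-CNF formulas $F_1,\dots,F_{2k}$, where $F_i$ is satisfiable whenever $F_{i+1}$ is, decide whether the number of satisfiable formulas is odd. This is $\Theta_2^P$-complete (Wagner 1987).

### 5.2 From one gap to weighted satisfiability

A language is *sorted* if three conditions hold.

- Its domain is partitioned into nonempty *sorts*.
- Each cost function prescribes a sort for each argument, and is infinite on tuples that violate these sorts.
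- It contains the *indicator* of each sort, which is $0$ on the sort and $\infty$ elsewhere.

The core of a sorted language is sorted. An instance is *well sorted* if every variable has one sort, which agrees with all its occurrences and is imposed by an indicator term.

For a sorted language, the variables of $J_m$ that mix sorts occur in no term. We delete them, which makes $J_m$ well sorted. We still regard its solutions as operations, extending them arbitrarily on mixed tuples.

**Lemma 5.1.** Let $\Delta$ be sorted, and let its core $\Delta'$ have a hard pair $B_0,B_1$. Then $B$ lies in one sort.

Moreover, from a 3-CNF formula $F$ over $x_1,\dots,x_n$ one can build in polynomial time a well-sorted instance $K_F$. It is a union of $O(|F|)$ gadgets from a fixed finite collection, including one copy of $J_2$ for each $x_i$. Let $\beta$ be the sum of the optimal costs of the gadgets, and call a solution *tight* if its cost is $\beta$. Then the following hold.

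(a) A tight solution over $\Delta'$ determines a model $x$ of $F$. The operation on the gadget of $x_i$ has direction $1$ if $x_i=1$, and direction $2$ if $x_i=0$. Each $x_i$ is determined by the values of a bounded number of variables.

(b) Given a model $x$ and idempotent binary operations $f_i\in\mathrm{Supp}(\Delta')$ with these directions, some tight solution over $\Delta'$ carries $f_i$ on the gadget of $x_i$, for every $i$.

(c) Over $\Delta$, no solution costs less than $\beta$. If $s$ is tight, then so is $e\circ s$ for every $e$ in the support of $\rho$.

*Proof.* Suppose that $b_0\in B_0$ and $b_1\in B_1$ have different sorts. Let $f(d,d')=d$ when $d$ and $d'$ have the same sort, and $f(d,d')=b_0$ otherwise. On feasible tuples $f$ agrees with $\pi_1$, so the uniform distribution on $f$ and $\pi_2$ is a fractional polymorphism. But $f$ is idempotent and $f(b_0,b_1)=f(b_1,b_0)$, so it has no direction. This contradiction shows that $B$ lies in one sort.

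Fix $b_0\in B_0$ and $b_1\in B_1$. All gadgets are built over $\Delta'$.

- For each $x_i$, take a copy of $J_2$. Its variable $(b_1,b_0)$ is the *port* of $x_i$.
- For each clause, let $r^1,\dots,r^m$ list the triples in $B^3$ that satisfy it, reading elements of $B_j$ as the truth value $j$. Take a copy of $J_m$. The three tuples $(r^1_l,\dots,r^m_l)$, for $l=1,2,3$, are distinct and nonconstant. Identify them with the ports of the three variables of the clause.
- For each $d\in E'$, identify the variables $(d,\dots,d)$ of all copies. We call the result the *anchor* of $d$.

Only variables of the same sort are identified, so $K_F$ is well sorted.

(a) A tight solution $s$ is optimal on each gadget, so each gadget carries an operation in $\mathrm{Supp}(\Delta')$. All these operations have the same diagonal $\alpha$, which can be read from the anchors. Let $x_i=j$ if $\alpha^{-1}\circ s$ gives the port of $x_i$ a value in $B_j$. This agrees with the stated directions.

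If a clause gadget carries $f$, then its ports have the values $f^\circ(r^1,\dots,r^m)$ under $\alpha^{-1}\circ s$. These encode the same truth values as $r^q$, where $q$ is the direction of $f$. So the clause is satisfied.

(b) Put $f_i$ on the gadget of $x_i$. The port values of each clause then form one of its triples $r^q$. Put $\pi_q$ on the gadget of that clause. These choices agree on ports and anchors, and each is optimal on its gadget.

(c) Over $\Delta'$ no solution costs less than $\beta$. For a solution $s$ over $\Delta$, the expected cost of $e\circ s$, with $e\sim\rho$, is at most the cost of $s$. Both claims follow. ∎

We next turn an instance on which linear programming fails into a sorted language.

Let $I$ be an instance of $\Gamma$ with $\mathrm{lp}(I)<\mathrm{opt}(I)$. It is necessarily consistent. The language $\Delta_I$ has one sort $\{v\}\times D_v$ for each variable $v$ of $I$. Besides the indicators, it has one cost function for each term $t$. If $\bar v_t=(v_1,\dots,v_r)$, this function maps $((v_1,a_1),\dots,(v_r,a_r))$ to $\varphi_t(a_1,\dots,a_r)$, and is infinite on tuples of other sorts.

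**Lemma 5.2.** The core $\Delta'$ of $\Delta_I$ has a hard pair. With respect to any hard pair, every neutral operation of $\Delta'$ has direction $2$.

*Proof.* Read $I$ as a well-sorted instance of $\Delta_I$, and let $I'$ be its restriction to $\Delta'$. We first note:

$$\text{every } d\in E' \text{ of sort } v \text{ is the value of } v \text{ in a feasible solution of } I'. \tag{1}$$

Indeed, $d$ represents a brave value of $I$. Take a feasible solution that uses it, and apply any map in the support of $\rho$.

Suppose that there is no hard pair. Then $\mathrm{lp}(I')=\mathrm{opt}(I')$ by Theorem 2.3(a,b). Take an optimal solution $(\mu_t,\sigma_v)$ of the linear program of $I$. Replace each distribution by its image under an independent random map $e\sim\rho$.

The marginals remain consistent, and the cost does not increase. By (1), only brave values of $I'$ are used. Hence
$$\mathrm{lp}(I)\ge\mathrm{lp}(I')=\mathrm{opt}(I')=\mathrm{opt}(I),$$
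a contradiction.

Now fix a hard pair. By Lemma 5.1, it lies in one sort $v$. Choose $b_1\in B_1$ and, by (1), a feasible solution $z$ of $I'$ with $z(v)=b_1$. Let $\nu$ be a $(0,1)$-polymorphism of $\Delta'$. For $f$ in its support, define
$$g_f(d)=f(z(u),d),\qquad\text{where $u$ is the sort of $d$.}$$

Let $\varphi\in\Delta'$ prescribe the sorts $\bar u$. Then $z(\bar u)\in\mathrm{Feas}(\varphi)$, because $z$ is feasible for $I'$. So, for every $a\in\mathrm{Feas}(\varphi)$,
$$\mathbb E_{f\sim\nu}\,\varphi(g_f(a))=\mathbb E_{f\sim\nu}\,\varphi(f(z(\bar u),a))\le\varphi(a).$$

Thus the distribution of $g_f$ is a unary fractional polymorphism of the core, and every $g_f$ is injective. It follows that $d\mapsto f^\circ(b_1,d)$ is injective on $B$. If $f$ had direction $1$, this map would send $B$ into its proper subset $B_1$, which is impossible. ∎

The next theorem is the source of all our lower bounds for coupled languages.

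**Theorem 5.3 (Simulation).** Let $\Gamma$ be coupled. There are rationals $m_0<m_1$ and a polynomial-time algorithm that maps each satisfiable 3-CNF formula $F$ over $x_1,\dots,x_n$ to:

- a skeleton over $\Gamma$ with $O(|F|)$ terms;
- nonnegative weight vectors $g,h^1,\dots,h^n$ for it, and a rational $\beta$;
- queries $Q_1,\dots,Q_n$ of bounded size.

Call a solution $s$ *tight* if $\mathrm{cost}_g(s)=\beta$. Then the following hold.

(a) Every feasible $s$ has $\mathrm{cost}_g(s)\ge\beta$.

(b) For every model $x$ of $F$ there is a tight $s$ with $\mathrm{cost}_{h^i}(s)=m_{x_i}$ for all $i$.

(c) For every tight $s$ there is a probability distribution on models $x$ of $F$ such that $\mathrm{cost}_{h^i}(s)\ge\mathbb E\,m_{x_i}$ for all $i$. Moreover, some model in its support has $x_i=1$ exactly when $s$ satisfies $Q_i$.

*Proof.* Fix an instance $I$ with $\mathrm{lp}(I)<\mathrm{opt}(I)$. Let $\Delta'$ be the core of $\Delta_I$, and fix a hard pair by Lemma 5.2. These objects do not depend on $F$.

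*A penalty that distinguishes the truth values.* Let $C_1$ and $C_0$ be the sets of idempotent binary operations in $\mathrm{Supp}(\Delta')$ with direction $1$ and direction $2$, respectively. Thus $\pi_1\in C_1$ and $\pi_2\in C_0$. For a nonnegative rational weight vector $\lambda$ on the terms of $J_2$, put
$$U_\lambda(f)=\sum_{\varphi,a,a'}\lambda(\varphi,a,a')\,\varphi(f(a,a')),\qquad m_j(\lambda)=\min_{f\in C_j}U_\lambda(f).$$

We claim that $m_1(\lambda)>m_0(\lambda)$ for some $\lambda$. Otherwise, for every $\lambda$ there is $f\in C_1$ with
$$U_\lambda(f)\le m_0(\lambda)\le U_\lambda(\pi_2).$$
By the minimax theorem, there is then a distribution $\nu$ on $C_1$ with $\mathbb E_{f\sim\nu}\,\varphi(f(a,a'))\le\varphi(a')$ for all $\varphi\in\Delta'$ and $a,a'\in\mathrm{Feas}(\varphi)$. Its support consists of neutral operations with direction $1$, contrary to Lemma 5.2.

Fix such a $\lambda$, and write $m_j=m_j(\lambda)$. Fix a minimizer $f^j\in C_j$ for each $j$.

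*The construction over $\Delta_I$.* Take $K_F$ and $\beta$ from Lemma 5.1, and let $g$ be the weight vector of $K_F$. Let $h^i$ equal $\lambda$ on the gadget of $x_i$, and $0$ elsewhere.

Property (a) is Lemma 5.1(c). Property (b) is Lemma 5.1(b), with $f_i=f^{x_i}$.

For (c), let $s$ be tight. For each $e$ in the support of $\rho$, the solution $e\circ s$ is tight over $\Delta'$, so it determines a model $x^e$. Automorphisms preserve costs, so $U_\lambda(f)=U_\lambda(f^\circ)$ for every binary $f\in\mathrm{Supp}(\Delta')$. Hence
$$\mathrm{cost}_{h^i}(s)\ge\mathbb E_{e\sim\rho}\,\mathrm{cost}_{h^i}(e\circ s)\ge\mathbb E_{e\sim\rho}\,m_{x^e_i}.$$

Fix one map $e_0$ in the support of $\rho$. The bit $x^{e_0}_i$ is a function of the values of $s$ on the anchors and on the port of $x_i$. Let $Q_i$ express that this function has value $1$.

*The return to $\Gamma$.* Replace each cost function of $\Delta_I$ by the function of $\Gamma$ from which it came. Replace each indicator of a sort $v$, applied to a variable $y$, by a fresh copy of $I$ in which $v$ is renamed $y$. Give these copies weight $0$ in all the weight vectors.

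Such a copy restricts $y$ to exactly $D_v$. Therefore feasible solutions and their costs on the variables of $K_F$ are unchanged, after identifying $(v,a)$ with $a$. ∎

### 5.3 Complexity results

**Theorem 5.4.** Let $\Gamma$ be coupled. Computing the optimal cost is $\mathrm{FP}^{\mathrm{NP}}$-complete. Cost comparison, query relevance and query necessity are $\Delta_2^P$-complete, and queries of bounded size suffice for hardness.

If $\Gamma$ contains, for every $a\in D$, a unary function that is finite only at $a$, then relevance of a single hypothesis is already $\Delta_2^P$-complete.

*Proof.* (*Membership*). After clearing denominators, finite costs are integers with polynomially many bits. Binary search with an NP oracle finds the optimum. One more call decides relevance or necessity.

(*Hardness*). Apply Theorem 5.3 to a satisfiable formula $F$. For $c\in\mathbb N^n$, let $I_{F,c}$ be the resulting skeleton with weights $Mg+\sum_i c_ih^i$.

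Finite $g$-costs are multiples of a fixed rational, and the finite $h^i$-costs are bounded by a constant in absolute value. So we can compute an $M=O(1+\sum_ic_i)$ for which all optimal solutions are tight. Properties (b) and (c) now give
$$\mathrm{opt}(I_{F,c})=M\beta+m_0\sum_i c_i+(m_1-m_0)\min_{x\models F}c\cdot x. \tag{2}$$
They also show that, for an optimal $s$, the distribution in (c) is supported on models that minimize $c\cdot x$.

Take $c_i=2^{k-i}$ for the designated variables $x_1,\dots,x_k$, and $c_i=0$ for the others. Equation (2) then reveals the lexicographically least value $x^*$. Each optimal solution satisfies $Q_k$ if and only if $x^*_k=1$. This proves hardness of the optimal cost, of relevance and of necessity.

For comparison, obtain $c'$ from $c$ by setting $c'_k=0$. Then
$$\min_{x\models F}c\cdot x-\min_{x\models F}c'\cdot x=x^*_k .$$
By (2), comparing $I_{F,c}$ with $I_{F,c'}$, with a computable offset, decides whether $x^*_k=0$.

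Finally, suppose that values can be fixed. Fix the anchor of each $(v,a)\in E'$ to $a$, using terms of weight $0$. The solutions constructed for (b) are preserved, so (a)–(c) still hold. Let $b^*=f^1(b_1,b_0)\in B_1$.

If $x^*_k=1$, then an optimal solution given by (b) assigns $b^*$ to the port of $x_k$. Conversely, suppose that an optimal $s$ does so. Since $e_0$ fixes $E'$, the solution $e_0\circ s$ is the identity on anchors and has $b^*$ on this port. Hence $x^{e_0}_k=1$, and so $x^*_k=1$. Thus one hypothesis is relevant exactly when $x^*_k=1$. ∎

**Theorem 5.5.** Let $\Gamma$ be decoupled. The optimal cost is computable in polynomial time after one batch of parallel NP queries that depend only on the skeleton. Cost comparison, query relevance and query necessity are in $\Theta_2^P$.

*Proof.* Ask whether $a\in D_v$, for every $v$ and $a$, and solve the linear program. This also decides cost comparison.

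For relevance, find the number $q$ of pairs $(v,a)$ with $a\in D_v$ by binary search. This takes logarithmically many calls. A final NP call guesses $q$ such pairs with witnesses, and so determines all the sets $D_v$. It then computes $\mathrm{lp}(I)$, and guesses a feasible solution of that cost satisfying the query.

A query is necessary exactly when its negation is not relevant. ∎

To divide the decoupled languages further, we consider optimization when one feasible solution is supplied.

Let $\Gamma^*$ be the sorted language over $D\times D$ with sorts $\{z\}\times D$. For each $\varphi\in\Gamma$ and each $(z_1,\dots,z_r)\in\mathrm{Feas}(\varphi)$, it has a function that maps $((z_1,a_1),\dots,(z_r,a_r))$ to $\varphi(a_1,\dots,a_r)$ and is infinite on other sorts. It also has the indicators.

An instance of $\Gamma$ with a feasible solution $z$ gives a well-sorted instance of $\Gamma^*$, in which $v$ has sort $z(v)$. Conversely, forgetting the sorts of a well-sorted instance of $\Gamma^*$ gives a consistent instance of $\Gamma$. Both translations preserve solutions and costs.

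**Definition 5.6.** A coupled language is in *Class IV*. A decoupled language $\Gamma$ is in *Class III* if the core of $\Gamma^*$ has a hard pair. A remaining language is in *Class I* if some cyclic operation preserves all its relations $\mathrm{Feas}(\varphi)$, and in *Class II* otherwise.

Examples 4.1–4.4 illustrate the four classes, in order.

**Theorem 5.7.** For every language over a domain with at least two values, cost comparison, query relevance and query necessity have the complexities shown in Figure 1.

*Proof.* Class IV is covered by Theorem 5.4.

(*Classes I and II*). The core of $\Gamma^*$ has no hard pair. So, given any feasible solution, the optimal cost is computable in polynomial time. This places comparison and relevance in NP, and necessity in co-NP.

Relevance is NP-hard and necessity co-NP-hard because the query is arbitrary: take an instance with variables and no terms.

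In Class I, feasible solutions are found in polynomial time, so comparison is in P. In Class II, consistency is NP-hard, and it is the special case $I=J$, $c=0$ of comparison.

(*Class III*). Membership follows from Theorem 5.5. For hardness, take formulas $F_1,\dots,F_{2k}$ as in Section 5.1, and append an unsatisfiable formula $F_{2k+1}$. We must decide whether the first unsatisfiable formula has an even index.

Apply Lemma 5.1 to $\Gamma^*$ and each $F_i$, and forget the sorts. This gives consistent instances $K_i$ of $\Gamma$, with thresholds $\beta_i$. The excess $\varepsilon_i=\mathrm{opt}(K_i)-\beta_i$ is $0$ if $F_i$ is satisfiable. Otherwise it lies in $[\eta,L]$, for a constant $\eta>0$ and a bound $L$ computable in polynomial time.

Choose an integer $W\ge1+L/\eta$, and multiply the weights of $K_i$ by $W^{2k+1-i}$. The first nonzero weighted excess is then larger than all later ones together.

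Let $I$ be the disjoint union of the instances with odd index, and $J$ that of the instances with even index. Let $c$ be the total weighted threshold of $I$ minus that of $J$. Then $\mathrm{opt}(I)\le\mathrm{opt}(J)+c$ exactly when the first unsatisfiable formula has an even index.

For queries, take the disjoint union of all the $K_i$. Let $R_i$ state that each gadget of $K_i$ attains its own optimal cost. This is a conjunction of formulas of bounded size. In every optimal solution, $R_i$ holds exactly when $F_i$ is satisfiable. So the query
$$\bigvee_{i<2k,\ i\text{ odd}}(R_i\wedge\neg R_{i+1})$$
is relevant, and equally is necessary, exactly on the positive inputs. ∎

## 6 Implementation Issues

For a decoupled library, an optimal explanation can be found in three steps. Compute the brave values, solve the linear program, and ask a solver for one admissible solution of the resulting cost. When the penalties change, the first step need not be repeated. We now show that coupled libraries admit nothing comparable, and that the two cases can be recognized.

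### 6.1 Linear programs and preprocessing

The *cost polyhedron* of a consistent skeleton with $T$ terms is
$$\mathcal P=\mathrm{conv}\bigl\{(\varphi_t(s(\bar v_t)))_{t\le T}\ \big|\ s\text{ is feasible}\bigr\}+\mathbb R_{\ge0}^T .$$
For weights $w$, the optimal cost is the minimum of $w\cdot y$ over $y\in\mathcal P$. A *formulation* of $\mathcal P$ is a polyhedron that maps affinely onto $\mathcal P$. Its size is its number of inequalities.

**Theorem 6.1.** If $\Gamma$ is decoupled, every cost polyhedron has a formulation of size $O(T)$. If $\Gamma$ is coupled, there are skeletons with arbitrarily large $T$ for which every formulation has size $2^{\Omega(\sqrt T)}$.

*Proof.* Let $\Gamma$ be decoupled, and discard variables that occur in no term. Map each solution of the linear program to its vector of expected term values, and add $\mathbb R^T_{\ge0}$. This gives a rational polyhedron with a formulation of size $O(T)$.

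It has the same minimum as $\mathcal P$ for every nonnegative rational $w$. Both polyhedra are closed under adding nonnegative vectors, so they coincide.

Let $\Gamma$ be coupled. Take a 3-CNF formula $F$ of size $O(k^2)$ that expresses $u_{ij}=x_i\wedge x_j$ and $\bar u_{ij}=\neg u_{ij}$ for $1\le i,j\le k$, using auxiliary variables if needed. Theorem 5.3 gives a skeleton with $T=O(k^2)$.

Intersect its cost polyhedron with the hyperplane $g\cdot y=\beta$. By property (a), each point of this face is a convex combination of vectors of tight solutions, plus a nonnegative vector. Map the face affinely by
$$y\mapsto\Bigl(\frac{h^l\cdot y-m_0}{m_1-m_0}\Bigr)_{l},$$
where $l$ ranges over the variables of $F$. By (b), the image contains all models of $F$. By (c), each of its points is a convex combination of models plus a nonnegative vector.

Now impose the equations $u_{ij}+\bar u_{ij}=1$. They force the nonnegative vector to vanish on these coordinates. Projecting onto the $u_{ij}$ therefore gives exactly the correlation polytope
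$$\mathrm{conv}\{(x_ix_j)_{i,j}\mid x\in\{0,1\}^k\}.$$
None of these steps adds an inequality. Every formulation of the correlation polytope has size $2^{\Omega(k)}$ (Fiorini et al. 2015; Kaibel and Weltge 2015). ∎

**Theorem 6.2.** Say that $\Gamma$ *can be preprocessed* if there is a polynomial-time algorithm with the following property. For every skeleton there is an advice string of polynomial length with which the algorithm computes the optimal cost for all weights.

Every decoupled language can be preprocessed. No coupled language can, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* For a decoupled language, the brave values serve as advice.

For a coupled language, introduce a variable $y_C$ for every possible 3-clause $C$ over $x_1,\dots,x_k$. Let $F$ be a 3-CNF encoding of $\bigwedge_C(C\vee y_C)$. A formula $G$ over $x_1,\dots,x_k$ is satisfiable exactly when $\sum_{C\in G}y_C$ has minimum $0$ over the models of $F$.

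By (2), this can be read from an optimal cost. The skeleton, and hence the advice, depends only on $k$. ∎

### 6.2 Recognizing decoupled libraries

A *colouring* of $\Gamma$ assigns $0$ or $1$ to each binary operation in $\mathrm{Supp}(\Gamma)$, subject to one rule. For every ternary $f\in\mathrm{Supp}(\Gamma)$, exactly one of the operations
$$f(x,y,y),\qquad f(y,x,y),\qquad f(y,y,x)$$
has colour $1$. Taking $f$ to be a projection shows that $\pi_1$ has colour $1$ and $\pi_2$ has colour $0$.

**Theorem 6.3.** A language is coupled if and only if it has a colouring in which every neutral operation has colour $0$. Consequently, the class of a given language is computable.

*Proof.* (*Only if*). Take $I$, the core $\Delta'$ and a hard pair as in Lemma 5.2. Each $f\in\mathrm{Supp}(\Gamma)$ maps feasible solutions of $I$ to feasible solutions, so it preserves every $D_v$. It therefore acts on each sort of $\Delta_I$. Extend this action to mixed tuples by returning the first argument.

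Fix $e_0$ in the support of $\rho$, and let $\hat f$ be the restriction of $e_0\circ f$ to $E'$. Composing a $p$-polymorphism of $\Gamma$ with $\rho$ in this way gives a $p$-polymorphism of $\Delta'$. Hence $\hat f\in\mathrm{Supp}(\Delta')$, and $\hat f$ is neutral whenever $f$ is.

Give a binary $f$ colour $1$ when $\hat f$ has direction $1$. On each sort, passing from $f$ to $\hat f$ commutes with identifying arguments, and identifying arguments does not change the diagonal. So, if a ternary $\hat f$ has direction $i$, exactly the $i$-th of the three displayed operations has colour $1$. By Lemma 5.2, neutral operations have colour $0$.

(*If*). We first extend the colouring rule to all arities. For an $m$-ary $f\in\mathrm{Supp}(\Gamma)$ and $S\subseteq\{1,\dots,m\}$, let $\chi(S)$ be the colour of the binary operation obtained by putting $x$ on $S$ and $y$ elsewhere.

In every partition into three possibly empty parts, exactly one part has $\chi=1$. It follows that $\chi(\emptyset)=0$, that complementary sets have complementary values, and that $\chi$ is additive on disjoint sets. Thus there is an index $q$ such that $\chi(S)=1$ exactly when $q\in S$.

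Let $U$ be the cost of the instance $J_{(0,1)}$. Its minimizers are exactly the neutral operations, and they include $\pi_2$. So there is $\eta>0$ such that $U(f)\ge U(\pi_2)+\eta$ for every $f$ of colour $1$. Put $A=U(\pi_1)-U(\pi_2)$, and choose an integer $k\ge2$ with $k\eta>2A$.

We build an instance with a gap.

- Take $2k$ copies of $J_2$, and call the operations they carry $f_1,\dots,f_{2k}$.
- For each $k$-element set $K\subseteq\{1,\dots,2k\}$, take a copy of $J_{2^k-1}$. Index its coordinates by the nonempty subsets of $K$.
- For $i\in K$, identify the variable $(a,b)$ of the $i$-th copy with the tuple of the $K$-copy that has $a$ on the subsets containing $i$, and $b$ elsewhere.

Multiply the weights of all these copies by a number $M$, and add the cost $\sum_iU(f_i)$. Let $\beta$ be the sum of the optimal costs of the copies before scaling.

Every set $X\subseteq\{1,\dots,2k\}$ that omits fewer than $k$ indices gives a solution that is optimal on all copies. It uses $f_i=\pi_1$ for $i\in X$, and $f_i=\pi_2$ otherwise. On the $K$-copy, it uses the projection onto the coordinate $X\cap K$.

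Hence, for large $M$, every optimal solution is optimal on all copies. By the extended rule, each $K$ then contains an index $i$ for which $f_i$ has colour $1$. At most $k-1$ of the $f_i$ have colour $0$, so
$$\mathrm{opt}\ge M\beta+2k\,U(\pi_2)+k\eta .$$

For the linear program, let $f_i$ be $\pi_1$ with probability $1/k$, and $\pi_2$ otherwise. On the $K$-copy, use the projection onto a uniformly random singleton $\{j\}\subseteq K$. Identified variables receive the same marginal.

Every value used occurs in a solution given by some set $X$. For the singleton $\{j\}$, take the $X$ that omits exactly $K\setminus\{j\}$. So all these values are brave, and
$$\mathrm{lp}\le M\beta+2k\,U(\pi_2)+2A<\mathrm{opt}.$$

(*Computability*). The neutral operations, and the operations of any fixed arity in $\mathrm{Supp}(\Gamma)$, are found by linear programming. There are finitely many colourings. The other conditions of Definition 5.6 are those of the known dichotomies for valued and ordinary constraint satisfaction. They are decidable, since it suffices to look for cyclic operations of one prime arity larger than the domain (Barto and Kozik 2012). ∎

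## 7 Related Work

The framework is that of Perri, Scarcello and Leone (2005). It combines the abductive logic programs of Kakas and Mancarella (1990) with the penalties studied for classical theories by Eiter and Gottlob (1995). Perri et al. prove their lower bounds for relevance, necessity and optimization through the Travelling Salesman Problem, and they mention integer programming as a possible method. Theorems 5.4 and 6.1 show, for fixed libraries, that one condition governs both this hardness and the existence of small linear programs.

Krentel (1988) introduced completeness in $\mathrm{FP}^{\mathrm{NP}}$ for optimization problems. Gasarch, Krentel and Rappoport (1995) argued, through many examples, that such completeness is the normal behaviour of NP-hard optimization. Our results characterize the exceptions among valued constraint problems.

The closest classifications above NP that we know concern the Boolean domain. Reith and Vollmer (2003) treat lexicographically optimal assignments. Creignou, Olive and Schmidt (2023) treat reasoning from models of minimum cardinality. Creignou and Zanuttini (2006) classify the existence of explanations. Preprocessing in the sense of Theorem 6.2 goes back to Cadoli et al. (2002), and Liberatore and Schaerf (2007) applied it to abduction.

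Our main debt is to the theory of valued constraints. Kolmogorov, Thapper and Živný (2015) characterized the languages solved by the basic linear program. Kolmogorov, Krokhin and Rolínek (2017) introduced its restriction to brave values, and proved it exact under a cyclic fractional polymorphism. Their proof also separates the domains of different variables and uses feasible solutions as maps, as our Lemma 5.2 does.

We use their theorem as a black box, and our results do not give a new proof of it. What we add is an exact description of the languages, including NP-hard ones, for which that linear program is exact, together with completeness and size lower bounds for all the others.

Lemmas 2.1 and 2.2 are versions of known facts (Cohen et al. 2013; Kozik and Ochremiak 2015; Fulla and Živný 2016; Thapper and Živný 2016). Lemma 5.1 is the usual algebraic encoding of satisfiability. Colourings are homomorphisms to the projections in the sense of Barto, Opršal and Pinsker (2018). The new step is the use of neutral operations in Lemma 5.2 and Theorem 5.3, which forces the encoded truth values to carry different costs.

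## 8 Conclusion

We have classified abduction with penalization for every fixed finite library of modules over a finite domain. Either brave reasoning and one linear program always give the optimal cost, or the library already has the complexity of the whole framework. One instance suffices to witness the second case, and a finite algebraic test decides which case holds.

The results do not cover programs whose recursion runs through unboundedly many module copies, such as the reachability rules in the usual encoding of the Travelling Salesman Problem. For decoupled libraries, we have classified arbitrary queries. Relevance of a single hypothesis may be easier than Figure 1 indicates, and we leave its exact complexity open.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* (a) Consider the following finite zero-sum game. The minimizer chooses an $m$-ary operation $f$ that preserves every $\mathrm{Feas}(\varphi)$. The maximizer chooses $\varphi$ and $a^1,\dots,a^m\in\mathrm{Feas}(\varphi)$. The payoff is
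$$\varphi(f(a^1,\dots,a^m))-\sum_ip_i\,\varphi(a^i).$$

Choosing $\pi_i$ with probability $p_i$ guarantees payoff $0$. The maximizer also guarantees at least $0$, by taking all $a^i$ equal to one minimum of $\varphi$. So the game has value $0$, and the optimal strategies of the minimizer are exactly the $p$-polymorphisms.

By strict complementarity (Goldman and Tucker 1956), the maximizer has a rational optimal strategy whose best responses are exactly the operations used by some optimal strategy of the minimizer. Take its probabilities as the weights of $J_p$, keeping the terms of weight $0$. The feasible solutions of $J_p$ are the moves of the minimizer, and their costs are the expected payoffs plus a constant.

(b) The uniform distribution on the projections is a fractional polymorphism. So is the equal mixture of $\pi_1$ and any $(0,1)$-polymorphism.

By averaging, an operation in $\mathrm{Supp}(\Gamma)$ maps optimal solutions of any consistent instance to an optimal solution. Conversely, let an $m$-ary $f$ have this property. The projections are optimal for $J_m$, so $f=f(\pi_1,\dots,\pi_m)$ is optimal for $J_m$ too. Hence $f\in\mathrm{Supp}(\Gamma)$. The property is preserved by composition. ∎

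*Proof of Lemma 2.2.* Choose a minimal set $E'$ such that some unary fractional polymorphism $\rho$ of $\Delta$ is supported on maps into $E'$. Let $\omega$ be a unary fractional polymorphism of $\Delta'$, and let $g$ be in its support.

For $e$ in the support of $\rho$, we have $g\circ e\in\mathrm{Supp}(\Delta)$. So every consistent instance of $\Delta$ has an optimal solution with values in $g(E')$. Apply this to the skeleton of $J_1$ with arbitrary weights. For each choice of weights, some feasible map into $g(E')$ costs no more than the identity.

By the minimax theorem, some unary fractional polymorphism of $\Delta$ is supported on maps into $g(E')$. Minimality gives $g(E')=E'$, so $g$ is a bijection.

Fix $\varphi\in\Delta'$. Each such $g$ permutes $\mathrm{Feas}(\varphi)$. Summing the inequalities $\mathbb E_{g\sim\omega}\,\varphi(g(a))\le\varphi(a)$ over this set shows that they are all equalities. Therefore
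$$\sum_{a\in\mathrm{Feas}(\varphi)}\mathbb E_{g\sim\omega}\bigl(\varphi(g(a))-\varphi(a)\bigr)^2=\sum_a\varphi(a)^2-2\sum_a\varphi(a)^2+\sum_a\varphi(a)^2=0 .$$
Thus every $g$ is an automorphism, which proves (b).

Finally, the restriction to $E'$ of each $e$ in the support of $\rho$ belongs to $\mathrm{Supp}(\Delta')$, so it is an automorphism. Compose $e$ with the inverse of this automorphism. This changes no cost and gives (a). ∎
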